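\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[totalwidth=420pt, totalheight=620pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\FPT}{\mathbf{FPT}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\WSAT}{\mathbf{W}[\mathrm{SAT}]}
\newcommand{\XNLP}{\mathbf{XNLP}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\pe}{\mathrel{{+}{=}}}
\newcommand{\op}[1]{\mathsf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\title{On the complexity of manipulating\\ Top Trading Cycles with few agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Top Trading Cycles can be manipulated when agents own several indivisible goods, but Phan and Purcell showed that finding a beneficial misreport is $\W[1]$-hard in the size of the endowments. We ask how much of this protection survives when a few agents trade many goods. Suppose there are $m$ agents and $n$ goods, and that the manipulator owns $k$ goods and has a lexicographic preference. We find a best report in $O(m^3n^mk^{m-1})$ operations, which is polynomial for every fixed number of agents. Our main result is that the exponent is optimal up to an additive constant. Under the Strong Exponential Time Hypothesis, for every fixed $m\geq 8$, rational $0<\gamma\leq 1$ and $\varepsilon>0$, the instances with $k\leq n^\gamma$ cannot be decided in time $O(n^{(1+\gamma)(m-7)-\varepsilon})$. Under that hypothesis the optimal exponent for unrestricted $k$ is thus $2m-O(1)$. We also show that the problem is $\XNLP$-complete under fpt-reductions with parameter $m$, and $\WSAT$-hard with parameter $m+k$.
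\end{abstract}

\section{Introduction}

Exchange without money often takes place among a handful of participants with large holdings. A few airlines may swap landing slots, or a few departments may swap teaching rooms. The Top Trading Cycles rule (TTC) is a natural way to organise such an exchange. It is strategy-proof when everyone owns a single good, but an agent with several goods can sometimes gain by lying.

One defence of TTC is that a useful lie is hard to find. Fujita et al.\ \cite{Fujita} proved that the task is $\NP$-hard. Phan and Purcell \cite{PP} showed that an agent who owns $k$ of the $n$ goods can carry it out in time $k!\,n^{k+O(1)}$, and that it is $\W[1]$-hard with parameter $k$. Their reduction creates two agents for every vertex of a graph, so it says nothing about markets with few participants. We determine how far the hardness extends to such markets.

It does not extend to a fixed number $m$ of agents. If the manipulator's preference is lexicographic or additive, a best report can be computed in about $(nk)^m$ steps (Proposition~\ref{prop:upper}). The algorithm remembers two numbers for each of the other agents. One is the agent's position in its preference list. The other counts the goods that the manipulator has bought from that agent before anyone else has asked for them.

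Our main result (Theorem~\ref{thm:main}) says that both numbers have to be paid for. Assume the Strong Exponential Time Hypothesis (SETH), and fix $m$ and a rational $0<\gamma\leq1$. Then the best exponent of $n$ on lexicographic instances with $k\leq n^\gamma$ lies between $(1+\gamma)(m-7)$ and $(1+\gamma)m$. For unrestricted $k$ it lies between $2m-14$ and $2m-1$. The lower bound holds even when only one bundle of size $k$ improves on the truthful outcome. The manipulator then knows which goods to ask for, and the whole difficulty is in ordering them.

The proof shows that TTC can run a program with one agent per register. Two parameterized results follow from the same construction, again for lexicographic preferences. With parameter $m$ the problem is $\XNLP$-complete under fpt-reductions (Theorem~\ref{thm:xnlp} and Proposition~\ref{prop:member}). With parameter $m+k$ it is $\WSAT$-hard, and so $\W[t]$-hard for every $t$ (Theorem~\ref{thm:wsat}). Throughout, $k$ bounds the manipulator's endowment only. If it bounded every endowment, there would be at most $mk$ goods and the last problem would be trivially fixed parameter tractable.

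\subsection*{Related Literature}

We first recall what is known about TTC, and then turn to work on other problems from which we take ideas.

TTC is due to Gale and was published by Shapley and Scarf \cite{SS}. With multiple endowments, Pareto-efficiency, individual rationality and strategy-proofness are incompatible \cite{Sonmez}, which led to the complexity approach of \cite{Fujita,PP}. The journal version \cite{PPj} of \cite{PP} raises the lower bound in the endowment size to $\W[\mathrm{P}]$-hardness, with a matching upper bound on many preference domains. We know of no earlier bounds in terms of the number of agents.

That parameter has been studied for sequential allocation, where agents pick goods in a prescribed order. Flammini and Gilbert \cite{FG} and Xiao and Ling \cite{XL} showed that a best report can be found in polynomial time for every fixed number of agents. Our algorithm adapts that of \cite{FG}, which postpones naming the manipulator's picks and describes the departed goods by positions in the lists. It needs one counter where ours needs one for each owner, and it runs in time $O(mn^{m+1})$ in our notation. Flammini and Gilbert also proved that their problem is $\W[1]$-hard in $m$, but fixed parameter tractable in $m+k$. Moreover, in sequential allocation one can decide in polynomial time whether a given bundle is obtainable \cite{BL}. Our results separate TTC from sequential allocation on three counts. The exponent doubles, assuming SETH, and neither of the last two tractability results carries over unless $\FPT=\W[1]$.

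Splitting the variables of a formula into groups is a standard route to SETH lower bounds \cite{PW}. To read a counter that cannot be tested for zero, we use the controlling counter technique of Czerwi\'nski and Orlikowski \cite{CO}, which K\"unnemann et al.\ \cite{KMSSW} applied to fine-grained bounds for vector addition systems. The goods $\alpha,\beta$ and the chain of pairs in Theorem~\ref{thm:wsat} are adapted from the reduction in \cite{PP}.

\section{Preliminaries}

An \emph{economy} has agents $1,\ldots,m$, with $m\geq2$, and a set $\cO$ of $n$ goods partitioned into endowments $\omega_1,\ldots,\omega_m$. The owner of a good $g$ is $a(g)$. Agent 1 is the manipulator, and $k=|\omega_1|\geq1$. Each agent has a \emph{list}, which ranks all the goods strictly. TTC reads only the lists, so agent 1 is the only agent whose preference over bundles matters. This preference is \emph{lexicographic} if $X$ is preferred to $Y$ exactly when the best good in their symmetric difference lies in $X$. It is \emph{additive} if bundles are compared by the sums of given utilities. It is lexicographic unless we say otherwise.

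\paragraph*{Top Trading Cycles}
Every agent \emph{points} to the first remaining good in its list. A \emph{trade} is a cyclic sequence $(i_1,\ldots,i_r)$ of distinct agents, each of whom points to a good owned by the next. When the trade is performed, each of these agents receives the good it points to, and those goods leave the market. If $r=1$, we say that the agent \emph{keeps} the good. Some trade is available as long as a good remains. A \emph{run} is a sequence of trades that empties the market.

Two trades that are available together share no agent and no good, and either remains available after the other. This gives the first of the following standard facts. The others hold because an agent gives up one of its own goods in each of its trades.

\begin{observation}\label{obs:order}
All runs give the same allocation, and every sequence of trades extends to a run. Agent $i$ receives $|\omega_i|$ goods, none of which it ranks below the whole of $\omega_i$.
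\end{observation}

To show that an agent receives a good, it is therefore enough to exhibit one sequence of trades in which it does. We never need to check which other trades were available.

\paragraph*{Misreports}
A \emph{report} is a list submitted by agent 1. It is a \emph{beneficial misreport} if agent 1 strictly prefers the resulting bundle to the one it gets from its true list. We study the following problem from \cite{Fujita,PP}.

\begin{quote}
{\bf BM(TTC)}\\
{\bf INPUT}: An economy\\
{\bf QUESTION}: Is some report a beneficial misreport?
\end{quote}

A \emph{play} is defined like a run, except that agent 1 may point to any remaining good before each trade. The next observation is essentially the claim behind the algorithm in \cite{PP}.

\begin{observation}\label{obs:direct}
If agent 1 receives $g_1,\ldots,g_k$ in this order in a play, then the play is a run for any report that begins with $g_1,\ldots,g_k$.
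\end{observation}

Indeed, at agent 1's $j$th trade the goods $g_1,\ldots,g_{j-1}$ have left and $g_j$ remains. We call such a report \emph{direct}. Thus plays, reports and direct reports all yield the same bundles. In every run for a direct report, agent 1 points to $g_j$ after its first $j-1$ trades, because nobody else receives $g_j$.

\paragraph*{Computational complexity}
SETH \cite{IP} states that for every $\delta>0$ there is an $r$ such that satisfiability of $r$-CNF formulas on $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$. For parameterized complexity we refer to \cite{DF}. Hardness is always with respect to fpt-reductions. The class $\WSAT$ consists of the problems that reduce to deciding whether a Boolean formula has a satisfying assignment with exactly $d$ true variables, with parameter $d$. The class $\XNLP$ consists of the problems that a nondeterministic machine solves on input $(I,d)$ in time $f(d)|I|^{O(1)}$ and simultaneously space $f(d)\log|I|$, for a computable $f$ \cite{BGNS}. Hardness for either class implies $\W[t]$-hardness for all $t$.

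\section{The Main Result}\label{sec:main}

Our reduction passes through a problem about programs. A \emph{program} has $\rho$ registers, one of which is called $w$. Each register $x$ has an integer \emph{value}, also written $x$, and an integer \emph{credit} $c(x)$. All values and credits start at zero. The program is a sequence of $T$ instructions, without jumps, of the following kinds.

\begin{itemize}
\item $\op{reset}\ x$ sets the value of $x$ to zero.
\item $x\pe f(y)$ adds $f(y)$ to the value of $x$. Here $x$ and $y$ are distinct registers, and $f:\mathbb{Z}\to\mathbb{Z}$ satisfies $|f(s)-f(s-1)|\leq1$ for all $s$.
\item $\op{guess}\ q$ does the following $q$ times: choose any register, and add 1 to both its value and its credit.
\item $\op{pay}(x,q)$ subtracts $q\geq0$ from the credit of $x$.
\end{itemize}

We write $[P]$ for 1 if $P$ holds and 0 otherwise. Any such indicator may serve as $f$. An integer multiple of $f$ is added by repeating the instruction for $f$ or for $-f$.

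An \emph{execution} is given by the choices made in the guesses. It is \emph{solvent} if no credit is ever negative, and \emph{accepting} if it is solvent and ends with $w\leq0$. A program is \emph{balanced} if the total amount $Q$ that it guesses equals the total amount that it pays. A solvent execution of a balanced program ends with all credits zero, so it chooses each register exactly as many times as that register pays in total. A program is \emph{$W$-bounded} if all values stay in $[-W,W]$ in every execution, solvent or not.

\begin{quote}
{\bf ACCEPTING EXECUTION}\\
{\bf INPUT}: A balanced $W$-bounded program, with each $f$ tabulated on $[-W,W]$, and one solvent execution\\
{\bf QUESTION}: Is there an accepting execution?
\end{quote}

The supplied execution will determine the manipulator's true list. We first show that $d$ registers can store $2d$ groups of variables, half in their values and half in their credits.

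\begin{lemma}\label{lem:sat}
Let $d\geq1$ and $a\geq b\geq1$ be integers, and put $A=2^a$ and $B=2^b$. Let $\varphi$ be a CNF formula with $M$ clauses and at most $d(a+b)$ variables. There is an instance of ACCEPTING EXECUTION with
\[
\rho=d+4,\qquad T=(d+a+M)^{O(1)},\qquad W=2AT^2,\qquad Q\leq TB,
\]
which is a yes-instance exactly when $\varphi$ is satisfiable. It can be built in time $AT^{O(1)}$.
\end{lemma}

\begin{proof}
Split the variables into groups $X_1,\ldots,X_d$ of size at most $a$ and groups $Y_1,\ldots,Y_d$ of size at most $b$. An integer $s$ encodes an assignment to a group $G$ through the binary digits of $s\bmod 2^{|G|}$. Let $\sigma_{j,G}(s)$ be 1 if this assignment makes a literal of clause $j$ true, and 0 otherwise.

The registers are $x_1,\ldots,x_d,y,z,u,w$. We use two abbreviations, in which $S$ stands for a sequence of instructions.
\begin{align*}
\op{draw}(i):\quad & x_i\pe -y;\quad w\pe -x_l\text{ for all }l\neq i;\quad \op{guess}\ B;\\
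& w\pe x_l\text{ for all }l\neq i;\quad x_i\pe y-B.\\[4pt]
\op{bracket}(i,S):\quad & \op{reset}\ y;\quad \op{draw}(i);\quad S;\quad \op{draw}(i);\quad w\pe[y\neq B];\quad \op{pay}(y,B).
\end{align*}
The program has four phases. The index $i$ runs from 1 to $d$, and all loops are written out.

\begin{enumerate}
\item For each $i$, repeat $a$ times:
\[
\op{reset}\ y;\quad y\pe\min(|x_i|,A);\quad x_i\pe y;\quad \op{bracket}(i,\,x_i\pe[y\geq1]);\quad \op{pay}(x_i,B).
\]
\item For each $i$:\quad $\op{reset}\ y$;\quad $\op{draw}(i)$;\quad $u\pe M(B-y)$.
\item For each clause $j$:
\begin{enumerate}
\item $\op{reset}\ z$.
\item For each $i$, do $z\pe\sigma_{j,X_i}(x_i)$ and then $\op{bracket}(i,S_{ij})$, where $S_{ij}$ is
\[
\op{pay}(x_i,B);\quad u\pe -y;\quad z\pe\sigma_{j,Y_i}(y).
\]
\item $w\pe[z=0]$.
\end{enumerate}
\item For each $i$:\quad $\op{reset}\ y$;\quad $\op{draw}(i)$;\quad $\op{pay}(x_i,B)$;\quad $\op{pay}(y,B)$.\\ Finally, $w\pe[u\neq0]$.
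\end{enumerate}

Each bracket guesses $2B$ and comes with one payment of $B$ from $x_i$ and one from $y$. Phases 2 and 4 together guess and pay $2dB$. So the program is balanced. In every execution $0\leq y\leq2A$. An instruction therefore changes $x_i$ by at most $2A$, and $|x_i|\leq2AT$. It follows that an instruction changes $z$, $u$ or $w$ by at most $2AT$, so the program is $2AT^2$-bounded.

The registers $z,u,w$ never pay, so a solvent execution never chooses them. We consider only executions with this property. Suppose the guess in $\op{draw}(i)$ chooses $y$ exactly $t$ times, and chooses registers $x_l$ with $l\neq i$ a total of $v$ times. Then the draw adds $v$ to $w$. If $v=0$, it leaves the values of $x_1,\ldots,x_d$ unchanged, adds $t$ to $y$ and to $c(y)$, and adds $B-t$ to $c(x_i)$.

Call an execution \emph{proper} if $v=0$ in every draw and $y=B$ at the end of every bracket. The final value of $w$ is the sum of the numbers $v$ and of some indicators. Hence a solvent execution is accepting exactly when it is proper, $z\neq0$ after every clause, and $u$ ends at zero.

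Now consider a proper execution. A bracket and its two payments leave all credits as they were. The value of $y$ while $S$ is executed can be any number in $\{0,\ldots,B\}$. Phase 1 repeatedly doubles $x_i$ and adds an arbitrary bit, so it sets $x_i$ to an arbitrary $p_i\in\{0,\ldots,A-1\}$. Phase 2 sets $c(x_i)$ to an arbitrary $q_i\in\{0,\ldots,B\}$, and ends with
\[
u=M\sum_i q_i,\qquad c(y)=\sum_i(B-q_i).
\]
Let $t_{ij}$ be the value of $y$ during $S_{ij}$. The payment in $S_{ij}$ leaves $c(x_i)=q_i+(B-t_{ij})-B$, which is nonnegative exactly when $t_{ij}\leq q_i$. Every other payment in the first three phases is covered by the draws of its own bracket. The final value of $u$ is $\sum_{i,j}(q_i-t_{ij})$.

In an accepting execution this sum is zero and its terms are nonnegative, so $t_{ij}=q_i$ for all $i$ and $j$. As $z\neq0$ after every clause, the assignment encoded by the $p_i$ and $q_i$ satisfies $\varphi$.

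Conversely, take any $p_i$ and $q_i$ in the ranges above. Set $t_{ij}=q_i$, and in the $i$th draw of Phase 4 choose $y$ exactly $q_i$ times. The two payments that follow leave $c(x_i)=0$ and $c(y)=\sum_{l>i}(B-q_l)$. This execution is solvent, and $w$ ends as the number of falsified clauses. We supply the execution in which all $p_i$ and $q_i$ are zero.
\end{proof}

Next we turn programs into economies.

\begin{lemma}\label{lem:sim}
Consider an instance of ACCEPTING EXECUTION whose supplied execution is not accepting. There is an economy with
\[
m=\rho+3,\qquad k=Q+1,\qquad n=O((T+\rho)W)
\]
that has a beneficial misreport exactly when the program has an accepting execution. Agent 1 prefers only one bundle of size $k$ to its truthful outcome. The economy can be built in time $mn(\log n)^{O(1)}$.
\end{lemma}

\begin{proof}
The agents are agent 1, a \emph{controller} $C$, a \emph{helper} $H$, and one agent for each register. In this proof $x$ denotes the agent and $\bar x$ the value of the register. For each agent other than agent 1 we write a \emph{script} by appending goods to it. Its list consists of the script, then the rest of its own goods, then all other goods. We use three operations.

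\begin{itemize}
\item $\op{give}(x,q)$ appends $q$ new goods owned by $C$ to the script of $x$. These are called \emph{ticks}.
\item $\op{pull}(x,q)$ appends $q$ new goods owned by $x$ to the script of $C$. These are called \emph{pulls}.
\item $\op{flush}(x,Z)$, for a set $Z$ of goods owned by $x$, appends $Z$ to the script of $x$ and then applies $\op{give}(x,4W)$ and $\op{pull}(x,4W)$.
\end{itemize}

The value $\bar x$ will be represented by $W-\bar x$ remaining ticks at the front of the list of $x$, which we call its \emph{buffer}. If $C$ points to a pull of $x$ and the buffer is not empty, the trade $(C,x)$ removes that pull and one tick. Suppose $C$ reaches the pulls of $\op{flush}(x,Z)$ when exactly $b\leq4W$ ticks, and nothing else, remain ahead of $Z$. We can perform $(C,x)$ $b$ times, let $x$ keep what remains of $Z$, and perform $(C,x)$ another $4W-b$ times. So a flush removes $Z$ and leaves a buffer of the same length.

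We start with $\op{give}(x,W)$ for every register $x$. We then write one \emph{block} for each instruction, in order.

\begin{itemize}
\item For $\op{reset}\ x$, append to the script of $C$ all ticks given to $x$ so far that are not already in that script. Then apply $\op{give}(x,W)$.
\item For $\op{guess}\ q$, append $q$ new goods owned by agent 1 to the script of $C$.
\item For $\op{pay}(x,q)$, create a set $Z$ of $q$ new goods owned by $x$, called \emph{targets}, and apply $\op{flush}(x,Z)$.
\item For $x\pe f(y)$, create goods $g_s$ and $h_s$ for $-W<s\leq W$. Agent $x$ owns $g_s$ if $f(s)-f(s-1)=1$, and owns $h_s$ if $f(s)-f(s-1)=-1$. The others belong to $C$. Let $\delta$ be the number of goods $h_s$ owned by $x$. Then do the following.
\begin{enumerate}
\item Apply $\op{give}(x,2W)$.
\item Append $2W$ new goods owned by $H$ to the script of $y$. Append $g_{-W+1},\ldots,g_W$ to the script of $H$. Apply $\op{pull}(y,2W)$.
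\item Append the goods $g_s$ owned by $C$ to the script of $C$. Apply $\op{flush}(x,Z)$ to the set $Z$ of goods $g_s$ owned by $x$.
\item Apply $\op{give}(y,2W)$. Append $h_W,h_{W-1},\ldots,h_{-W+1}$ to the script of $H$. Apply $\op{pull}(y,2W)$.
\item Repeat Step 3 for the goods $h_s$.
\item Let $q=2W+f(-W)-\delta$. Apply $\op{pull}(x,q)$ if $q\geq0$, and $\op{give}(x,-q)$ otherwise.
\end{enumerate}
\end{itemize}

After the last block, append a new good $\beta$ owned by $w$ to the script of $w$, apply $\op{pull}(w,W-1)$, and append a new good $e$ owned by agent 1 to the script of $C$. There are $Q$ targets, and agent 1 owns $Q+1$ goods. Boundedness forces $q\leq2W$ in each guess and $|f|\leq4W$ on $[-W,W]$, which gives the bound on $n$.

We say that the market \emph{represents} given values after a block if two conditions hold. First, the only goods that remain in the scripts up to the end of that block are $W-\bar x$ ticks in the script of each register $x$. Second, all goods created later remain, except possibly for targets or $\beta$ received by agent 1. Initially the market represents the values zero.

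\begin{claim}\label{cla:block}
Suppose the market represents the values before an instruction, and that the values before and after it lie in $[-W,W]$. In a guess, let agent 1 express each choice of a register $x$ by pointing to a remaining good of $x$ that is a target or $\beta$. Then there is a sequence of trades after which the market represents the new values. Agent 1 trades once for each choice and at no other time. In a payment, the owner keeps those targets of the block that still remain.
\end{claim}

\begin{proof}
For $\op{reset}\ x$, the controller keeps the old buffer and $W$ new ticks replace it. For each choice of $x$ in a guess we perform $(1,x,C)$. The buffer of $x$ is not empty at that point, because the new value is at most $W$. A payment is a flush.

Consider $x\pe f(y)$. The first $W-\bar y$ pulls of Step 2 use up the buffer of $y$. At each of the other $W+\bar y$ pulls, $y$ points to a good of $H$, and $H$ points to the next $g_s$. We perform $(C,y,H)$ if $C$ owns $g_s$. If $x$ owns it we perform $(C,y,H,x)$, which uses one tick of $x$. In this way $H$ receives the goods $g_s$ with $s\leq\bar y$, and $W-\bar y$ goods of $H$ remain at the front of the list of $y$. Step 3 removes the other goods $g_s$.

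In the same way, the first $W-\bar y$ pulls of Step 4 give $H$ the goods $h_s$ with $s>\bar y$. The other $W+\bar y$ pulls use new ticks of $y$ and leave $W-\bar y$ of them, so the value of $y$ is preserved. Step 5 removes the other goods $h_s$.

The trades through $H$ number $2W$, so they use at most $2W$ ticks of $x$. By Step 1 a tick is always there when needed, and the buffer has length at most $4W$ at each flush. The exact number of ticks of $x$ that these trades use is
\[
|\{s\leq\bar y: f(s)-f(s-1)=1\}|+|\{s>\bar y: f(s)-f(s-1)=-1\}|=f(\bar y)-f(-W)+\delta,
\]
where $-W<s\leq W$. After Step 6 the buffer of $x$ therefore has length
\[
(W-\bar x)+2W-\bigl(f(\bar y)-f(-W)+\delta\bigr)-q=W-\bigl(\bar x+f(\bar y)\bigr).
\]
This is nonnegative, so all the pulls of Step 6 can be performed.
\end{proof}

Suppose the market represents the final values and $\beta$ remains. If $\bar w\geq1$, the last pulls can empty the buffer of $w$, and $w$ then keeps $\beta$. If $\bar w\leq0$, a tick survives all $W-1$ pulls, and agent 1 can receive $\beta$ in the trade $(1,w,C)$.

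A solvent execution defines an ordering of the targets: replace its $j$th choice of $x$ by the $j$th target in the script of $x$. Let agent 1 point to the targets in this order, and apply Claim~\ref{cla:block} to each block. By solvency, agent 1 has received all the targets of a payment before that payment is reached. So no target is kept by its owner, and agent 1 receives them all. If the execution is accepting, agent 1 can also receive $\beta$.

The true list of agent 1 begins with the targets, in the order defined by the supplied execution, followed by $\beta$ and $e$. The supplied execution is not accepting. Under the true list, therefore, agent 1 receives the targets, $w$ keeps $\beta$, and agent 1 keeps $e$. The only better bundle of size $k$ consists of the targets and $\beta$. We have just seen that an accepting execution yields this bundle in a play, so it yields a beneficial misreport by Observation~\ref{obs:direct}.

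Conversely, take a direct report that yields the targets and $\beta$, and apply Claim~\ref{cla:block} to each block. At each of the $Q$ choices agent 1 points to a target or to $\beta$, and the owners of these goods define an execution. By Observation~\ref{obs:order}, no target is kept by its owner. Hence agent 1 receives the targets of each payment before that payment, and the execution is solvent. These targets account for all $Q$ choices, so $\beta$ remains after the last block. Since $w$ does not keep $\beta$, we have $\bar w\leq0$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume SETH. Fix an integer $m\geq8$, a rational $0<\gamma\leq1$ and $\varepsilon>0$. No algorithm decides BM(TTC) in time $O(n^{(1+\gamma)(m-7)-\varepsilon})$ on lexicographic economies with $m$ agents and $k\leq n^\gamma$. This holds even if agent 1 prefers only one bundle of size $k$ to its truthful outcome.
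\end{theorem}

\begin{proof}
Put $d=m-7$. We may assume $\varepsilon<1$. Let $\varphi$ be an $r$-CNF formula on $\nu$ variables, where $r$ is fixed, so that it has $\nu^{O(1)}$ distinct clauses. Apply Lemma~\ref{lem:sat} with
\[
a=\left\lceil\frac{\nu}{(1+\gamma)d}\right\rceil,\qquad b=\lceil\gamma a\rceil.
\]
If the supplied execution is accepting, then $\varphi$ is satisfiable. Otherwise Lemma~\ref{lem:sim} gives an equivalent economy with $d+7=m$ agents, $n\leq A\nu^{O(1)}$ and $k\leq A^\gamma\nu^{O(1)}$. Give $C$ further goods, which occur in no script and which agent 1 ranks last, until $n\geq k^{1/\gamma}$. This does not affect the proof of Lemma~\ref{lem:sim}, and we still have $n\leq A\nu^{O(1)}$.

The construction takes time at most $2^{\nu/(1+\gamma)}\nu^{O(1)}$. An algorithm as in the statement would then decide $\varphi$ in further time
\[
A^{(1+\gamma)d-\varepsilon}\,\nu^{O(1)}\leq 2^{\left(1-\frac{\varepsilon}{(1+\gamma)d}\right)\nu}\,\nu^{O(1)}.
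\]
The saving in the exponent does not depend on $r$, which contradicts SETH.
\end{proof}

\section{Parameterized Hardness}

For the parameter $m$ we reduce from a problem about non-decreasing counters, which Bodlaender et al.\ proved $\XNLP$-complete \cite[Section 3.3]{BGNS}.

\begin{quote}
{\bf ACCEPTING NNCCM}\\
{\bf INPUT}: Integers $d$ and $N$ in unary, and a sequence of $r$ checks $(i,j,p,q)$ with $1\leq i,j\leq d$ and $0\leq p,q\leq N$\\
{\bf PARAMETER}: $d$\\
{\bf QUESTION}: There are $d$ counters, which start at 0 and may be raised, up to $N$, before each check. Can this be done so that no check $(i,j,p,q)$ finds both counter $i$ equal to $p$ and counter $j$ equal to $q$?
\end{quote}

\begin{theorem}\label{thm:xnlp}
BM(TTC) with parameter $m$ is $\XNLP$-hard, even on lexicographic economies in which agent 1 prefers only one bundle of size $k$ to its truthful outcome.
\end{theorem}

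\begin{proof}
Use registers $x_1,\ldots,x_d,y,w$. For each check $(i,j,p,q)$ write
\[
\op{guess}\ dN;\quad \op{reset}\ y;\quad y\pe[x_i=p];\quad y\pe[x_j=q];\quad w\pe[y=2].
\]
Finish with $\op{guess}\ dN$, then $\op{pay}(x_i,N)$ for every $i$, and then $\op{pay}(y,rdN)$. The program is balanced and $((r+1)dN+r+2)$-bounded.

A solvent execution chooses each $x_i$ exactly $N$ times and never chooses $w$. So the $x_i$ behave as the counters may, and $w$ counts the failed checks. Every behaviour of the counters arises from a solvent execution: give the unused choices to $y$, and raise each $x_i$ to $N$ in the last guess. We supply the execution that keeps the counters at zero until the last guess. If it is accepting we output a fixed yes-instance, and otherwise we apply Lemma~\ref{lem:sim}. This takes polynomial time and gives $m=d+5$.
\end{proof}

When $k$ is a parameter too, the difficulty cannot lie in ordering a known bundle. Agent 1 must instead convey a large number through the identity of a single good. We must also stop it from taking goods that the blocks rely on.

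\begin{theorem}\label{thm:wsat}
BM(TTC) with parameter $m+k$ is $\WSAT$-hard, even on lexicographic economies with $m=4k+1$.
\end{theorem}

\begin{proof}
Let $F$ be a formula on variables $v_0,\ldots,v_{N-1}$, and let $d\geq1$ be the parameter. After conjoining a polynomial-size counting formula, we may assume that every satisfying assignment has exactly $d$ true variables. Push the negations to the leaves, number the leaves $1,\ldots,L$ from left to right, and let $v_{\pi(\ell)}$ be the variable at leaf $\ell$.

Evaluate $F$ from left to right, abandoning a conjunction at its first false part and a disjunction at its first true part. What happens after leaf $\ell$ depends only on $\ell$ and the value $b$ of $v_{\pi(\ell)}$. Let $\op{next}(\ell,b)$ be the next leaf visited. If the evaluation stops, let it be $L+1$ for the result true and 0 for the result false.

We use registers $x_1,\ldots,x_d,y,w$ and a new instruction $\op{probe}\ t$, which adds either 0 or 1 to $y$. The program has no guesses or payments.

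\begin{enumerate}
\item For $t=1,\ldots,d$ and $s=1,\ldots,2N$:\quad $\op{reset}\ y$;\quad $\op{probe}\ t$;\quad and, if $s$ is even, $x_t\pe y$.
\item Do $w\pe1$. Then, for $\ell=1,\ldots,L$:
\begin{gather*}
\op{reset}\ y;\quad y\pe[x_t=\pi(\ell)]\text{ for all }t;\quad y\pe(d+1)[w=\ell];\\
w\pe(\op{next}(\ell,0)-\ell)\,[y=d+1];\quad w\pe(\op{next}(\ell,1)-\ell)\,[y>d+1].
\end{gather*}
\end{enumerate}

Phase 2 evaluates $F$ on the assignment in which $v_p$ is true exactly when $p\in\{x_1,\ldots,x_d\}$. It ends with $w=L+1$ if $F$ is satisfied, and with $w=0$ otherwise. Whatever the probes return, all values lie between 0 and $W=N+L+2d+1$.

We now build the economy. Agent 1 owns $e_1,\ldots,e_d,e_\alpha,e_\beta$. We have $C$, $H$ and the register agents as before, and new agents $P_1,\ldots,P_d$. Each of the goods $\alpha$, $\beta$ and $\xi_t,\eta_t$ for $1\leq t\leq d+1$ belongs to a further agent who owns nothing else. So $k=d+2$ and $m=4d+9$. The controller owns goods $\mu_1,\ldots,\mu_{d+1}$. The script of $P_t$ is
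\[
G_t=(\lambda_{t,1},\ldots,\lambda_{t,2N},\xi_t),
\]
where $\lambda_{t,s}$ is owned by $y$ for odd $s$ and by $C$ for even $s$.

The script of $C$ begins with $e_1,\ldots,e_d$. We then write the initial buffers and the blocks as in Lemma~\ref{lem:sim}. The block for $\op{probe}\ t$ appends one new good owned by $P_t$ to the script of $C$. These $2N$ goods form the whole endowment of $P_t$. After the last block, append $\xi_{d+1}$ to the script of $w$ and apply $\op{pull}(w,W)$. Finally, append $\mu_1,\ldots,\mu_{d+1}$ to the scripts of both $C$ and $y$. Scripts are completed to lists as before. The other lists begin as follows, where $\eta_{d+2}$ means $e_\beta$.

\begin{center}
\begin{tabular}{l|l}
agent & list\\
\hline
$1$ (true list) & $\alpha,\ \beta,\ e_\alpha,\ e_\beta,\ e_d,\ldots,e_1$\\
$a(\alpha)$ & $\mu_1,\ldots,\mu_{d+1},\ e_\alpha,\ \alpha$\\
$a(\beta)$ & $\alpha,\ \eta_1,\ \beta$\\
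$a(\xi_t)$ & $\mu_t,\ \eta_t,\ \xi_t$\\
$a(\eta_t)$ & $\xi_t,\ \eta_{t+1},\ \eta_t$
\end{tabular}
\end{center}

Under the true list we can perform $(1,a(\alpha),C)$, which removes $\alpha$, $\mu_1$ and $e_1$, and then $(a(\xi_1),a(\eta_1))$. Now $a(\beta)$ keeps $\beta$, and agent 1 keeps the rest of its endowment. A bundle of size $k$ is better than this outcome exactly when it contains both $\alpha$ and $\beta$.

\begin{claim}\label{cla:force}
Suppose a report gives agent 1 both $\alpha$ and $\beta$. Then $a(\xi_t)$ receives $\mu_t$ for every $t\leq d+1$. Moreover, there is a run in which agent 1 first receives one good from each of $G_1,\ldots,G_d$, in some order, then $\alpha$, and then $\beta$.
\end{claim}

\begin{proof}
Take a run in which agent 1 trades only when no other trade is available. Agent $a(\beta)$ ranks $\alpha$ first and does not receive it, so $\alpha$ leaves before $\beta$. Consider the moment just before agent 1 receives $\beta$. The good $\eta_1$ remains, since otherwise $a(\beta)$ would point to $\beta$.

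Let $t\leq d+1$, and suppose inductively that at this moment $\eta_t$ remains and $a(\xi_s)$ has received $\mu_s$ for all $s<t$. Agent $a(\alpha)$ has traded and received none of $\mu_1,\ldots,\mu_{t-1}$, so $\mu_t$ has left. Then $\xi_t$ has left too, or else the trade $(a(\xi_t),a(\eta_t))$ would be available. Since $\eta_t$ remains, $a(\xi_t)$ received a good that it ranks above $\eta_t$, namely $\mu_t$. Finally $\eta_{t+1}$ remains, or else $a(\eta_t)$ could keep $\eta_t$.

This induction proves the first assertion. It also shows that $a(\eta_t)$ does not receive $\xi_t$, because $\xi_t$ has left before $a(\eta_t)$ trades. Since $a(\alpha)$ receives no $\mu_t$, all of these goods leave before $\alpha$.

Fix $t\leq d$. The good $\xi_t$ leaves together with $\mu_t$, and by Observation~\ref{obs:order} it goes to agent 1 or to $P_t$. Suppose it goes to $P_t$. Then all $2N$ goods $\lambda_{t,s}$ left earlier. As $P_t$ receives only $2N$ goods in all, some $\lambda_{t,s}$ went to agent 1 or to its owner. The owner ranks $\mu_t$ above $\lambda_{t,s}$, and $\mu_t$ still remained, so the good went to agent 1. In both cases agent 1 receives a good of $G_t$ before $\alpha$. Since $k=d+2$, it receives nothing besides these goods, $\alpha$ and $\beta$.
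\end{proof}

Suppose agent 1 begins by pointing to one good from each $G_t$, in any order. These goods can be obtained in $d$ trades of the forms $(1,C)$, $(1,y,C)$ and $(1,a(\xi_t),C)$, in which $C$ receives $e_1,\ldots,e_d$. The buffers then represent a value between 0 and $d$ for $y$, which is reset at once, and zero for the other registers. None of the goods in $G_t$ and none of the $\mu_t$ occurs in a block, so Claim~\ref{cla:block} applies to the resets and additions as before. At $\op{probe}\ t$, agent $P_t$ points to the next of the $2N$ goods of $G_t$ that agent 1 did not take. According to its owner we perform $(C,P_t)$, $(C,P_t,y)$ or $(C,P_t,a(\xi_t))$. The second of these adds 1 to $y$, and the others change no value. So the market executes the program, and afterwards $\xi_t$ and $\mu_t$ have left for all $t\leq d$.

If the program ends with $w=0$, the last $W$ pulls use exactly the buffer of $w$, and $C$ then keeps $\mu_{d+1}$. If it ends with $w=L+1$, the buffer runs out before the pulls do, and we perform $(C,w,a(\xi_{d+1}))$. Agent 1 can then receive $\alpha$ in the trade $(1,a(\alpha))$, and $\beta$ in the trade $(1,a(\beta),a(\eta_1),\ldots,a(\eta_{d+1}))$.

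Suppose there is a beneficial misreport. Replace it by the direct report for the run in Claim~\ref{cla:force}. The trades just described are valid for this report, and $C$ does not keep $\mu_{d+1}$. So the program ends with $w=L+1$, and $F$ is satisfiable.

Conversely, suppose $F$ is satisfied by making exactly $v_{p_1},\ldots,v_{p_d}$ true. Let agent 1 take $\lambda_{t,2(N-p_t)}$ from each $G_t$. For even $s$, the $s$th probe of $P_t$ involves a good of $y$ exactly when $2(N-p_t)\leq s\leq2N-2$. Phase 1 therefore sets $x_t=p_t$. The program ends with $w=L+1$, and agent 1 receives both $\alpha$ and $\beta$ in a play. The construction takes polynomial time, so the theorem follows.
\end{proof}

\section{An Upper Bound}

We finish by showing that the exponent in Theorem~\ref{thm:main} cannot be raised by more than an additive constant, and that the class in Theorem~\ref{thm:xnlp} is the right one. The exact exponent for each $m$ remains open.

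\begin{proposition}\label{prop:upper}
If the preference of agent 1 is lexicographic or additive, a best report can be computed in $O(m^3n^mk^{m-1})$ operations. In the additive case, adding or comparing two utilities counts as one operation.
\end{proposition}

\begin{proof}
When agent 1 asks for a good, the trade that results depends only on the owner of that good. Its identity matters only when another agent reaches it in a list. As in \cite{FG}, we postpone naming the good until then.

A \emph{configuration} is a pair $(U,c)$, where $U\subseteq\cO$ and $c=(c_2,\ldots,c_m)$ is a vector of nonnegative integers. If $U\neq\cO$, the \emph{head} of an agent $i\geq2$ is the first good in its list outside $U$. There are three kinds of move.

\begin{enumerate}
\item \emph{Exchange.} Take a cyclic sequence of distinct agents other than agent 1, in which the head of each is owned by the next. Add their heads to $U$.
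\item \emph{Purchase from $i_1$.} Take distinct agents $i_1,\ldots,i_r\geq2$ such that $i_{s+1}$ owns the head of $i_s$ for $s<r$, and agent 1 owns the head of $i_r$. Add their heads to $U$ and increase $c_{i_1}$ by 1.
\item \emph{Naming $g$.} Take a head $g$ that is owned by agent 1, or by an agent $j$ with $c_j>0$. Add $g$ to $U$, and in the second case decrease $c_j$ by 1.
\end{enumerate}

\begin{claim}\label{cla:path}
Agent 1 receives a bundle $X$ in some play if and only if $X$ is the set of goods named on some path of moves from $(\emptyset,0)$ to $(\cO,0)$.
\end{claim}

\begin{proof}
Given a play, we build a path with the following invariant. The departed goods form a disjoint union $U\cup D$, agent 1 has received exactly the named goods and the goods in $D$, and $c_j=|D\cap\omega_j|$ for $j\geq2$. Before each trade, we name heads that lie in $D$ until there are none. The heads are then the goods to which agents $2,\ldots,m$ point. A trade without agent 1 is an exchange. A trade $(1,i_1,\ldots,i_r)$ is a purchase from $i_1$, and the good that agent 1 receives joins $D$. A good that agent 1 keeps joins $D$ without a move. After the last trade every head lies in $D$, so we can name goods until we reach $(\cO,0)$.

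Given a path, match the $l$th purchase from $j$ with the $l$th naming of a good of $j$. Since $c_j$ is never negative and ends at zero, this is a bijection, and the naming comes after the purchase. We build a play. An exchange becomes the same trade. A purchase becomes the trade $(1,i_1,\ldots,i_r)$, with agent 1 pointing to the matched good. When a good of agent 1 is named, agent 1 keeps it. Other namings do nothing.

At each stage the departed goods are $U\cup D$, where $D$ consists of the goods matched to past purchases and not yet named. Every good enters $U$ exactly once along the path. A head that enters by an exchange or a purchase is therefore not in $D$, so it is the first remaining good in its agent's list. The good matched to the current purchase lies outside $U\cup D$, and so does a good of agent 1 that is about to be named. Hence all the trades are valid, and agent 1 receives exactly the named goods.
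\end{proof}

Moves add only heads to $U$, so every reachable $U$ is a union of prefixes of the lists of agents $2,\ldots,m$. If $U\neq\cO$, it consists of the goods that precede the head in at least one of these lists. There are thus at most $n^{m-1}+1$ reachable sets. Each purchase adds a good of agent 1 to $U$, so $\sum_jc_j\leq k$. This leaves at most $\binom{k+m-1}{m-1}\leq mk^{m-1}$ vectors $c$. A configuration has at most $3m$ moves, and the result of each can be computed in $O(mn)$ operations.

Every move enlarges $U$, so the graph of configurations is acyclic. Give each naming the utility of its good as a weight, and find a heaviest path from $(\emptyset,0)$ to $(\cO,0)$ by dynamic programming. By Claim~\ref{cla:path} and Observation~\ref{obs:direct}, this path yields a best report. For a lexicographic preference, give the $j$th good in the true list the utility $2^{n-j}$. The cost of $n$-bit arithmetic is absorbed in the cost of a move.
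\end{proof}

\begin{proposition}\label{prop:member}
BM(TTC) on lexicographic economies, with parameter $m$, is in $\XNLP$.
\end{proposition}

\begin{proof}
Let $X$ be the truthful bundle. In a truthful run the departed goods form a union of prefixes of the $m$ lists, so membership in $X$ can be tested in polynomial time and $O(m\log n)$ space. A bundle is better than $X$ exactly when, for some $g\notin X$, it contains the set $X_g$ consisting of $g$ and the goods of $X$ ranked above $g$.

Guess $g$, and then guess a path from $(\emptyset,0)$ to $(\cO,0)$ one move at a time. Store only $g$, the heads, the vector $c$ and the number of named goods in $X_g$. Accept if this number ends at $|X_g|$. The procedure is correct by Claim~\ref{cla:path}. The path has at most $n$ moves, so it uses polynomial time and $O(m\log n)$ space.
\end{proof}

\end{document}
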